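\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{When Does Noise Make a Neural Code Convex?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brown and Curto showed that failures to fire can complete a periodic neural code to a convex code, and they asked what happens if neurons also produce false spikes. We study this question for independent trials, as the number $n$ of neurons grows. Suppose that each neuron, given all the others, fires with probability between $\delta$ and $1-\delta$, where $\delta^2\log n\to\infty$. We prove that, with high probability, the observed code is non-convex from the second trial until the all-ones word appears. The condition on $\delta$ is best possible. With rarer false spikes, convexity can be gained and lost repeatedly. For a class of sparse codes with a fixed failure rate and false spike rate $n^{-\gamma}$, $4\gamma\notin\mathbb{Z}$, there are exactly $\max\{1,\lfloor4\gamma\rfloor\}$ windows of convexity after time $n$, when time is measured up to factors $n^{o(1)}$. For periodic codes with one band of fixed width, we find the limiting probability of convexity in the first window. For periodic codes with a fixed pattern of density at most $1/2$ and many bands, we find the exponentially small false spike rate at which completion by noise breaks down.
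\end{abstract}

\section{Introduction}

A neural code lists the sets of neurons that fire together. It is \textit{convex} if these sets can be explained by convex receptive fields, as they can for hippocampal place cells \cite{Ring,Convex}. Convexity has local obstructions \cite{GI,Convex} and non-local ones \cite{LSW}, and recognizing it is NP-hard \cite{KLR}. These results concern a fixed list of codewords. The list available to an experimenter, or to a downstream brain area, grows with every trial, and many of its entries contain errors.

Brown and Curto \cite{BC} proposed that the errors might be useful. They modeled the sound localization system of the barn owl by \textit{periodic codes}, which are typically not convex. They showed that failures to fire can supply the missing codewords, and they gave a formula for the probability that this happens. Failures preserve the simplicial complex of the code, so convexity, once reached, is permanent. A false spike changes the complex, and with it the codewords that convexity requires. They left the probability of convexity in the presence of false spikes as an open problem \cite[Section~4.1]{BC}. We solve this problem asymptotically in several regimes. Two of our main results need no periodicity.

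First, Theorem~\ref{hitting} shows that persistent noise makes a code convex only in the trivial way. Suppose that trials are independent and that every neuron, given the others, fires with probability in $[\delta,1-\delta]$. If $\delta^2\log n\to\infty$, then with high probability the observed code is non-convex at every moment from the second trial until all $n$ neurons fire at once. The stimuli and the correlations between neurons are otherwise arbitrary, and they may drift in time. For a fixed law and fixed $\delta$, discarding words seen fewer than a fixed number of times does not help (Corollary~\ref{repeat}).

Second, Theorem~\ref{windows} describes the history of a sparse code (Definition~\ref{sparse}) with a fixed failure rate and false spike rate $n^{-\gamma}$, where $4\gamma\notin\mathbb{Z}$. After time $n$, the code passes through $\max\{1,\lfloor4\gamma\rfloor\}$ windows of convexity. We locate their endpoints up to factors $n^{o(1)}$.

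Third, we return to periodic codes. Theorem~\ref{law} extends the formula of Brown and Curto to the case of one band of fixed width, with $o(1)$ expected false spikes per trial and $O(1)$ per neuron in total. Its proof requires a new convex realization. Theorem~\ref{bands} treats a fixed pattern of density at most $1/2$, repeated many times.

The channel that we use was applied to neural codes in \cite{Coding}, in order to study error correction. Hitting time theorems are classical for random graphs \cite{JLR}, and non-monotone topological properties are familiar from random simplicial complexes \cite{Kahle,CDKS}. We borrow their viewpoint, along with the second moment method and Janson's inequality. To our knowledge, \cite{BC} is the only earlier work on the convexity of a code as noisy trials accumulate.

Section 2 sets up the model. Section 3 treats persistent noise, Section 4 treats sparse codes, and Section 5 treats periodic codes.

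\section{Noisy codes}

\subsection{Basic definitions}

A \textit{word} is a subset of $[n]$, and a \textit{code} is a set of words. The neurons outside a word are \textit{silent} in it, and $\one=[n]$ is the all-ones word. The simplicial complex $\Delta(C)$ consists of all subsets of codewords of $C$. We call $C$ \textit{convex} if there are open convex sets $U_1,\dots,U_n$ in some $\mathbb{R}^d$ such that the words $\{i\mid u\in U_i\}$, for $u\in\mathbb{R}^d$, are exactly the words of $C$, disregarding the empty word.

Trials occur at the times of a Poisson process of rate one. A trial at time $t$ returns a word with law $\mu_t$, independently of the other trials. Thus trials whose words lie in disjoint families form independent Poisson processes. As in \cite{BC}, we allow a \textit{stored code} $C$, possibly empty, which is known from the start. Put
$$C(t)=C\cup\{\text{words received by time }t\}.$$
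Let $G_t(\sigma)$ be the expected number of trials up to time $t$ whose word contains $\sigma$. Limits are taken as $n\to\infty$, and \textit{whp} means with probability tending to one.

\begin{definition}
A law on words is \textit{$\delta$-noisy} if it has full support and each neuron, given the states of all the others, fires with probability in $[\delta,1-\delta]$.
\end{definition}

The same bounds then hold given any information about the other neurons. Words at Hamming distance one have probabilities within a factor $1/\delta$, and mixtures of $\delta$-noisy laws are $\delta$-noisy. If every $\mu_t$ is $\delta$-noisy, then
\begin{equation}\label{step}
\delta\, G_t(\sigma)\le G_t(\sigma\cup\{i\})\le(1-\delta)\,G_t(\sigma)\qquad(i\notin\sigma).
\end{equation}

Our main example is the \textit{channel model}. A uniformly random codeword $c\in C$ is sent. Independently, each neuron of $c$ fires with probability $p$, and each other neuron produces a \textit{false spike} with probability $q$. We write $\mu$ for the law of the received word. It is $\delta$-noisy for $\delta=\min\{p,1-p,q,1-q\}$ when this number is positive. Throughout, $p\in(0,1)$ is fixed, while $q$ may depend on $n$.

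\subsection{Splits and convexity}

We need only the simplest of the local obstructions of \cite{GI,Convex}.

\begin{definition}
A code $D$ has a \textit{split} at a nonempty word $\sigma\notin D$ if the codewords containing $\sigma$ can be divided into two nonempty classes so that words from different classes meet exactly in $\sigma$.
\end{definition}

For example, if exactly two codewords contain some nonempty set, and they are incomparable, then there is a split at their intersection.

\begin{lemma}
A code with a split is not convex.
\end{lemma}

\begin{proof}
Let $N_1$ and $N_2$ be the sets of neurons outside $\sigma$ used by the two classes. In any realization, the open sets $\bigcup_{i\in N_1}U_i$ and $\bigcup_{i\in N_2}U_i$ partition $\bigcap_{i\in\sigma}U_i$ into two nonempty parts. This intersection is therefore not convex.
\end{proof}

In the other direction we use two theorems of Cruz, Giusti, Itskov and Kronholm.

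\begin{lemma}\label{CGIK}
\cite[Theorems 1.2 and 1.3]{CGIK}
\begin{enumerate}
\item A code that contains all intersections of its maximal codewords is convex.
\item If $D'$ is convex and $D'\subseteq D\subseteq\Delta(D')$, then $D$ is convex.
\end{enumerate}
\end{lemma}

In particular, every code containing $\one$ is convex. We write $\tau$ for the first time that $\one$ is received.

\subsection{Biological motivation: periodic codes}

The periodic code $C_{k,m}(n)$ has $k+m$ codewords. Each is the union of $k$ cyclically consecutive residue classes modulo $k+m$ in $[n]$. These words model the bands of activity in the owl's nucleus laminaris. For $2\le k\le m$, we call the words of $C_{k-1,m+1}(n)$ \textit{joints}. A joint is the intersection of two adjacent codewords, and the code has a split at every joint. Adding all the joints gives a convex code \cite[Theorem~3.3]{BC}. Hence, when $q=0$, the code $C(t)$ is convex exactly when every joint has been received.

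When $q>0$, every code is convex from time $\tau$ on. This says nothing about the stimulus, so we ask the following questions.

\bigskip
\textbf{Question 1.} Can noise make a code convex before time $\tau$, and does the code then stay convex?

\bigskip
\textbf{Question 2.} How rare must false spikes be for failures to complete a periodic code, and how likely is the completion?

\section{Convexity under persistent noise}

\subsection{The hitting time of convexity}

\begin{theorem}\label{hitting}
Suppose that every $\mu_t$ is $\delta$-noisy, and that the stored code has at most $n^2$ words, each with at least $\sqrt n$ silent neurons.
\begin{enumerate}
\item If $\delta^2\log n\to\infty$, then whp $C(t)$ has a split at every time $t<\tau$ from the second trial on.
\item If $\delta^2\log n$ is bounded and the neurons fire independently with probability $\delta$, then with probability bounded away from zero $C(t)$ is convex at some time $t<\tau$ after the second trial.
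\end{enumerate}
\end{theorem}

Every periodic code with $1\le k\le m$ satisfies the condition on the stored code when $n$ is large. So, in the channel model with fixed $q\in(0,1)$ and $t=t(n)\to\infty$,
$$\Pr\big(C(t)\text{ is convex}\big)=1-e^{-t\mu(\one)}+o(1).$$
With nothing stored, part 1 applies to noisy recordings of any code under any stimulus distribution, even if the code being sent is convex.

The difficulty is that no single obstruction need last for the whole process. To find a fresh one, we use a random chain, as in Lubell's proof of Sperner's theorem. Suppose that $G_t(\one)\le1$. Order the neurons uniformly at random, and let $\sigma_t$ be the shortest initial segment with $G_t(\sigma_t)\le1$. By \eqref{step},
\begin{equation}\label{size}
|\sigma_t|\ge\log t/\log(1/\delta).
\end{equation}

\begin{proposition}\label{middle}
Let every $\mu_s$ be $\delta$-noisy, and let $h\ge1$ and $2\le H\le n/2$ be integers. Suppose that $G_s(\sigma\cup\sigma')\le\eta\,G_s(\sigma)$ for all $s$ whenever $|\sigma'\setminus\sigma|\ge h$. Let $t\le t'$ satisfy $t\ge\delta^{-H}$, $G_t(\one)\le\delta^H$ and
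$$\Pr\big(G_{t'}(\sigma_t)\le2\text{ and }\sigma_t\notin\Delta(C)\big)\ge1/2.$$
Then $C(s)$ has a split for all $s\in[t,t']$, except with probability at most
$$900\,\delta^{-12}\Big(4\eta+n^{2h}\big/\tbinom nH\Big).$$
\end{proposition}

We postpone the proof of this proposition to the next subsection.

\begin{proof}[Proof of Theorem~\ref{hitting}]
1. We may assume that $\delta\ge(\log n)^{-1/2}$. Let $t_0=\exp(n^{2/3})$, and define $t_*$ by $G_{t_*}(\one)=n^{-1/4}$. Since $G_t(\one)\le t(1-\delta)^n$, we have $t_0<t_*$.

\emph{Up to time $t_0$.} Let $x$ and $y$ be the first two words received. Given the earlier neurons, each neuron lies in each of $x\cap y$, $x\setminus y$ and $y\setminus x$ with probability at least $\delta^2$. So whp these three sets are nonempty. The probability that a stored word contains $x\cap y$ is at most $n^2(1-\delta^2)^{\sqrt n}=o(1)$. Any later trial contains $x\cap y$ with probability at most $(1-\delta^3)^n$, and $t_0(1-\delta^3)^n\to0$. Thus whp there is a split at $x\cap y$ until time $t_0$.

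\emph{From $t_0$ to $t_*$.} Given $t_j<t_*$, let $t_{j+1}$ be the first time $t$ at which $\Pr(G_t(\sigma_{t_j})\ge2)\ge1/4$. By continuity, $G_{t_{j+1}}(\sigma_{t_j})\le2$ with probability at least $3/4$. By \eqref{size}, $\sigma_{t_j}$ contains the first $\lceil n^{3/5}\rceil$ neurons of the ordering. It therefore lies in $\Delta(C)$ with probability at most $n^2(1-n^{-1/2})^{n^{3/5}}=o(1)$.

Write $G_{t_j}(\one)=e^{-u_j}$. We apply Proposition~\ref{middle} to $[t_j,t_{j+1}]$ with
$$H=H_j=\big\lfloor\min\{n^{1/3},\,u_j/\log(1/\delta)\}\big\rfloor,\qquad h=\lfloor H/4\rfloor,\qquad\eta=(1-\delta)^h.$$
Since $\binom nH\ge n^{2H/3}$, the exceptional probability is $O(\delta^{-12}e^{-\delta H_j/4})$.

To count the intervals, put $\Phi(t)=\E\sum_\sigma\max\{0,2-G_t(\sigma)\}$, where $\sigma$ runs over the initial segments of the random ordering. Each term is nonincreasing in $t$, and the term $\sigma=\sigma_{t_j}$ shows that $\Phi(t_j)-\Phi(t_{j+1})\ge1/4$. As $\Phi\le2(n+1)$, at most $8(n+1)$ of the $t_j$ lie below $t_*$. A segment with $s$ silent neurons has $G_{t_j}\ge e^{\delta s-u_j}$, so also $\Phi(t_j)\le5u_j/\delta$. If $t_j$ is the $r$th last term below $t_*$, it follows that $u_j\ge\max\{\frac14\log n,\,\delta r/20\}$. For large $n$ this gives
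$$\delta H_j/4\ge\min\big\{n^{1/4},\ (\log n)^{1/3}+r/(\log n)^2\big\}.$$
Since $\delta^{-12}\le(\log n)^6$, the exceptional probabilities sum to $o(1)$.

\emph{From $t_*$ to $\tau$.} Fix $M\ge1$, and define $t^*$ by $G_{t^*}(\one)=M$. Take $\lfloor n/2\rfloor$ disjoint pairs $\{v,w\}$ of neurons. For each pair, consider the event that $\one\setminus\{v\}$ and $\one\setminus\{w\}$ are received by time $t_*$, while $\one\setminus\{v,w\}$ is not received by time $t^*$. These events are independent. Each has probability at least
$$(\delta n^{-1/4}/2)^2\,e^{-M/\delta^2}=n^{-1/2-o(1)}.$$
So whp one of them occurs, and it gives a split for $t_*\le t<\min\{\tau,t^*\}$. Finally, $\Pr(\tau>t^*)=e^{-M}$, and $M$ is arbitrary.

2. Suppose that $\delta^2\log n\le M$. Let $b=(1-\delta)/\delta$ and $t=16M/\mu(\one)$. For large $n$ and all $i\ge2$ we have $b^i\ge ib^2/2\ge i\log n/(8M)$. A word with $i\ge2$ silent neurons is therefore absent at time $t$ with probability at most $\exp(-16Mb^i)\le n^{-2i}$. So whp all such words are present. With probability $e^{-16M}-o(1)$ we also have $\tau>t$. Then $C(t)$ is a simplicial complex, and it is convex by Lemma~\ref{CGIK}.
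\end{proof}

A natural defense against noise is to ignore words that have rarely been seen. We allowed $\mu_t$ to vary in time so that this procedure is covered as well.

\begin{corollary}\label{repeat}
Fix $\delta>0$ and an integer $\ell\ge1$. Let all trials have the same $\delta$-noisy law $\mu$, and accept a word once it has been received $\ell$ times. Then whp the code of accepted words is non-convex from the moment it has two words until $\one$ is accepted.
\end{corollary}

\begin{proof}
The acceptance times of different words are independent. That of $x$ has hazard rate $f_t(\mu(x))$, where
$$f_t(a)=a\,\frac{(at)^{\ell-1}/(\ell-1)!}{\sum_{i<\ell}(at)^i/i!}.$$
They are therefore distributed as the first arrival times of independent Poisson processes with these intensities. The function $f_t$ is increasing, and $f_t(\delta a)\ge\delta^\ell f_t(a)$. After a time change that makes the total intensity one, we obtain trials with $(\delta^\ell/2)$-noisy laws. Theorem~\ref{hitting} applies to them.
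\end{proof}

\subsection{Proof of Proposition~\ref{middle}}

By \eqref{size}, $|\sigma_t|\ge H$. A word with $H$ silent neurons has $G_t\le\delta^{-H}G_t(\one)\le1$, so $|\sigma_t|\le n-H$. Hence every value $\sigma$ of $\sigma_t$ has probability $\pi(\sigma)\le1/\binom nH$. By minimality and \eqref{step}, it satisfies $G_t(\sigma)\ge\delta$.

Call such a value \textit{good} if $G_{t'}(\sigma)\le2$ and $\sigma\notin\Delta(C)$. For good $\sigma$, let $A_\sigma$ be the event that exactly two trials up to time $t'$ contain $\sigma$, that both occur by time $t$, and that their words are incomparable. This event gives a split throughout $[t,t']$. By looking at two neurons outside $\sigma$, we see that two trials containing $\sigma$ are incomparable with probability at least $\delta^4$. Thus
$$\Pr(A_\sigma)\ge e^{-G_{t'}(\sigma)}\,\tfrac12G_t(\sigma)^2\,\delta^4\ge\delta^6/15.$$
The variable $W=\sum_{\sigma\text{ good}}\pi(\sigma)\,1_{A_\sigma}$ therefore has mean at least $\delta^6/30$.

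Let $\sigma$ and $\sigma'$ be good, and let $B$ be the event that no trial up to time $t'$ contains $\sigma\cup\sigma'$. Given $B$, the events $A_\sigma$ and $A_{\sigma'}$ are independent. Hence
$$\Pr(A_\sigma\cap A_{\sigma'})\le\Pr(B^c)+\Pr(A_\sigma)\Pr(A_{\sigma'}\mid B)\le\Pr(A_\sigma)\Pr(A_{\sigma'})+2\Pr(B^c).$$
If $\sigma$ and $\sigma'$ are at Hamming distance at least $2h$, then $\Pr(B^c)\le G_{t'}(\sigma\cup\sigma')\le2\eta$. At most $n^{2h}$ words are closer to $\sigma$ than this. So $\Var W\le4\eta+n^{2h}/\binom nH$, and Chebyshev's inequality gives the required bound on $\Pr(W=0)$. \qed

\section{Windows of convexity for sparse codes}

When false spikes are rare, the words that need $j$ of them can all appear before the words that need $j+1$ begin to overlap. This allows convexity to come and go.

\subsection{The number of windows}

\begin{definition}\label{sparse}
A sequence of codes is \textit{sparse} if there is a constant $K$ such that every codeword has at most $K$ neurons, every neuron lies in at most $K$ codewords, every neuron lies in a codeword of size at least two, and the number of codewords of maximum size tends to infinity.
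\end{definition}

The codes $C_{k,m}(k+m)$ with fixed $k\ge2$ are sparse. So are the codes of translates of a fixed pattern, of size at least two, on a growing discrete torus of any fixed dimension.

Consider the channel model with $q=n^{-\gamma}$. Let $T=1/\mu(\one)$ be the mean of $\tau$, and let $i_0=\max\{2,\lceil2\gamma\rceil\}$. The \textit{windows} are the following intervals, where $i$ and $j$ are integers:
\begin{align*}
&[\,nq^{-j},\ n^{-j/2}q^{-j-1}\,]&&\text{for }0\le j<2\gamma-2,\\
&[\,q^{i+1}T,\ n^{-i/2}q^{i-1}T\,]&&\text{for }i_0\le i<4\gamma,\\
&[\,q^{i_0}T,\ \infty).
\end{align*}
If $4\gamma\notin\mathbb{Z}$, there are $\max\{1,\lfloor4\gamma\rfloor\}$ of them.

\begin{theorem}\label{windows}
Let $C$ be sparse, and let $q=n^{-\gamma}$ for a fixed $\gamma>0$ with $4\gamma\notin\mathbb{Z}$. For every $\eps>0$, the following hold whp.
\begin{enumerate}
\item For every window $[a,b]$, the code $C(t)$ is convex for all $t\in[n^\eps a,n^{-\eps}b]$.
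\item The code $C(t)$ has a split for all $t\ge n$ outside the enlarged windows $[n^{-\eps}a,n^\eps b]$.
\end{enumerate}
\end{theorem}

For example, $\gamma=1.6$ gives six windows. The first two are $[n,n^{1.6}]$ and $[n^{2.6},n^{2.7}]$, and the third is $[n^{-11.2}T,n^{-11}T]$.

We may assume that $\eps$ is small in terms of $\gamma$. The proof uses the following estimate and proposition.

\begin{lemma}\label{top}
Fix $i\ge0$. Uniformly over words $x$ with $i$ silent neurons, $\mu(x)=(1+o(1))q^{-i}/T$. Whp all words with at least $i$ silent neurons are received by time $n^\eps q^iT$.
\end{lemma}

\begin{proof}
The ratio $\mu(x)/\mu(\one)$ is the average of
$$\Big(\frac{1-q}{q}\Big)^{n-|x\cup c|}\Big(\frac{1-p}{p}\Big)^{|c\setminus x|}$$
over $c\in C$, with weights proportional to $(p/q)^{|c|}$. Each weight is $o(1)$, because the number of codewords of maximum size tends to infinity. All but at most $iK$ codewords lie in $x$, and the first claim follows.

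The same formula gives $\mu(x)T=\Omega\big((1/q-1)^{s-K}\big)$ for any word with $s\ge K$ silent neurons. Combining the two estimates, a word with $s\ge i$ silent neurons is expected $\Omega(n^\eps2^{s-i})$ times by time $n^\eps q^iT$. There are at most $n^s$ such words, so a union bound gives the second claim.
\end{proof}

\begin{proposition}\label{splits}
Let $N=\min\{n,1/q\}$. For fixed integers $s\ge2$ and $i\ge i_0$, whp $C(t)$ has a split throughout each of the intervals
$$I_s=[\,n^\eps N^{1-s/2}q^{1-s},\ n^{-\eps}Nq^{1-s}\,],\qquad J_i=[\,n^{\eps-i/2}q^{i-1}T,\ n^{-\eps}q^iT\,].$$
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{windows}]
1. In each window we show that all intersections of maximal codewords are present, and apply Lemma~\ref{CGIK}.

Consider the window indexed by $j$, so that $\gamma>1$. Put $d(\sigma)=\min_{c\in C}|\sigma\setminus c|$. There are $O(n^{j+1})$ words with $d\le j$, and each has probability $\Omega(q^j/n)$. Whp all of them are received by time $n^{1+\eps}q^{-j}$.

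There are $O(n^{j+2})$ words $\sigma$ with $d(\sigma)=j+1$. Each has at least $j+2$ neurons and meets $O(1)$ codewords. A trial therefore contains it with probability $O(q^{j+1}/n+q^{j+2})=O(q^{j+1}/n)$. The probability that some such $\sigma$ lies in two trials by time $n^{-\eps-j/2}q^{-j-1}$ is thus $O(n^{-2\eps})$. Every word with $d>j$ contains one with $d=j+1$. So whp, throughout the shortened window, every intersection of distinct codewords has $d\le j$ and is present.

Next consider the window indexed by $i$. By Lemma~\ref{top}, whp all words with more than $i$ silent neurons are present from time $n^\eps q^{i+1}T$ on. A trial strictly contains a given word with $i$ silent neurons with probability $O(q^{1-i}/T)$. The probability that two trials strictly contain a common such word by time $n^{-\eps-i/2}q^{i-1}T$ is therefore $O(n^{-2\eps})$. If this does not happen, every intersection of distinct maximal codewords has more than $i$ silent neurons.

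In the last window, whp all words with at least $i_0$ silent neurons are present from time $n^\eps q^{i_0}T$ on. An intersection of distinct maximal codewords has at least two silent neurons. So let $\sigma$ have $i$ silent neurons, where $2\le i<i_0$, and hence $i<2\gamma$. The first two trials containing $\sigma$ both differ from $\sigma$ with probability $O(q^2)$. Since $n^iq^2\to0$, whp every such $\sigma$ is received before it lies in two other codewords.

2. The law $\mu$ is $q$-noisy for large $n$. A codeword contains at most $K$ neurons, so Proposition~\ref{middle} applies with $\eta=q^{h-K}$. Choose a constant $h$, and then a constant $H>K+4\gamma$, so that its bound is $O(n^{-2})$. For $q^{-H}\le t\le q^HT$ we may take $t'=2t$, because $|\sigma_t|>K$. Since $T\le q^{-n}$, a union bound over $O(n\log n)$ intervals shows that whp there is a split throughout $[q^{-H},q^HT]$.

The interval $I_{H+1}$ ends after $q^{-H}$, and $J_H$ begins before $q^HT$. It remains to identify the gaps left by $I_2,\dots,I_{H+1}$ and $J_H,\dots,J_{i_0}$. If $\gamma<1$, then $I_s=[n^\eps q^{-s/2},n^{-\eps}q^{-s}]$. Consecutive intervals overlap, and $I_2$ begins before time $n$. If $\gamma>1$, the times from $n$ to the start of $I_2$ lie in the first enlarged window. The gap between $I_{j+1}$ and $I_{j+2}$ is the enlarged window indexed by $j$, and it is empty for $j>2\gamma-2$. For every $\gamma$, the gap between $J_{i+1}$ and $J_i$ is the enlarged window indexed by $i$, and it is empty for $i>4\gamma$. The last enlarged window begins where $J_{i_0}$ ends.
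\end{proof}

\subsection{Proof of Proposition~\ref{splits}}

Write $I_s=[t_1,t_2]$. Greedily choose a set $S$ of neurons with $\Omega(N)\le|S|\le N$, such that codewords through different neurons of $S$ are disjoint. Let $g=q^{s-1}/N$. An $s$-subset $\sigma$ of $S$ lies in no stored word, and a trial contains it with probability $O(q^{s-1}/n+q^s)=O(g)$. Put $Q_\sigma=\{x\mid x\cap S=\sigma\}$.

We claim that two independent trials lie in $Q_\sigma$ and are incomparable with probability $\Omega(g^2)$. If $\gamma>1$, take codewords $c$ and $c'$ of size at least two through different neurons of $\sigma$. The words $\sigma\cup c$ and $\sigma\cup c'$ are incomparable, and each has probability $\Omega(g)$. If $\gamma<1$, almost all codewords avoid $S$. Sending one of them gives a word of $Q_\sigma$ with probability $q^s(1-q)^{|S|-s}=\Omega(g)$. Two such words are whp incomparable, since $qn\to\infty$. This proves the claim.

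We have $t_1g=n^\eps N^{-s/2}=o(1)$. So, with probability $\Omega(n^{2\eps}N^{-s})$, exactly two trials fall in $Q_\sigma$ by time $t_1$ and they are incomparable. These $\Omega(N^s)$ events are independent, so whp one occurs. Select the first such $\sigma$ in a fixed order. No word in another family $Q_{\sigma'}$ contains $\sigma$, so the selection reveals no further trial containing $\sigma$. The probability that there is one by time $t_2$ is $O(t_2g)=O(n^{-\eps})$. This gives a split throughout $I_s$.

Now write $J_i=[t_1,t_2]$, and divide the neurons into two halves $A$ and $B$. For an $(i-2)$-subset $Y$ of $A$, consider the words $\one\setminus(Y\cup\{v\})$ with $v\in B$. By Lemma~\ref{top}, each is received by time $t_1$ with probability $\Theta(n^{\eps-i/2})$. If $i=2$, whp two of them are received. If $i\ge3$, this happens with probability $\Omega(n^{2+2\eps-i})$, independently for the $\Omega(n^{i-2})$ choices of $Y$. So whp it happens for some $Y$.

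Let $\sigma$ be the intersection of two such words, selected by looking only at words with $i-1$ silent neurons. The other words containing $\sigma$, including $\sigma$ itself, have total probability $O(q^{-i}/T)$. Whp none of them is received by time $t_2$. Throughout $J_i$, at least two codewords then contain $\sigma$, and each has the form $\sigma\cup\{w\}$. This is a split. \qed

\section{Periodic codes with false spikes}

We now turn to Question 2, first for one band and then for many.

\subsection{The probability of convexity for one band}

Fix $k\ge2$. Let $n=k+m$, $C=C_{k,m}(n)$ and $\Delta=\Delta(C)$. The codewords are the intervals of length $k$ on a cycle of $n$ neurons, and distances between neurons are measured along this cycle. A \textit{face} always means a face of $\Delta$. A nonempty face is \textit{minor} if it is neither a codeword nor a joint. For a nonempty face $\sigma$, put
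$$\lambda(\sigma)=|\{c\in C\mid\sigma\subseteq c\}|\cdot p^{|\sigma|}(1-p)^{k-|\sigma|}.$$
If $qn\to0$, then $\mu(\sigma)=(1+o(1))\lambda(\sigma)/n$. Let $\nu(\sigma)=\lambda(\sigma)$ if $|\sigma|\ge2$, and let $\nu(\sigma)=\lambda(\sigma)+1-(1-p)^k$ if $|\sigma|=1$. Finally, let
$$\kappa=\frac1{2n}\sum_{(\sigma,\sigma')}\lambda(\sigma)\lambda(\sigma')+\frac12\,k^2p^2\big(1-(1-p)^{k-1}\big)^2,$$
where the sum is over ordered pairs of intersecting, incomparable faces. For large $n$, the number $\kappa$ depends only on $k$ and $p$.

\begin{theorem}\label{law}
Suppose that $qn\to0$ and that $tq$ is bounded. Then
$$\Pr\big(C(t)\text{ is convex}\big)=e^{-\Lambda}+o(1),$$
where
$$\Lambda=\sum_{\sigma\text{ joint}}e^{-t\mu(\sigma)}+\sum_{\sigma\text{ minor}}e^{-t\mu(\sigma)}\big(1-e^{-tq\nu(\sigma)}\big)+\kappa(tq)^2.$$
\end{theorem}

The first term of $\Lambda$ counts missing joints. It corresponds to \cite[Proposition~4.2]{BC}. The second counts missing faces that a false spike has made necessary, and the third counts collisions between erroneous words. For $k=2$ there are no minor faces, and $\kappa=3p^4$.

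Let $\lambda_*$ be the minimum of $\lambda$ over joints and minor faces.

\begin{corollary}\label{thresholds}
Let $t=\xi n\log n$ for a fixed $\xi>0$.
\begin{enumerate}
\item Let $q=n^{-\gamma}$ with $\gamma>1$ fixed. The probability of convexity tends to $0$ if $\xi<\xi_*$ and to $1$ if $\xi>\xi_*$, where
$$\xi_*=\max\Big\{\frac1{2(1-p)p^{k-1}},\ \frac{2-\gamma}{\lambda_*}\Big\}.$$
\item Let $q=b/(n\log n)$ with $b>0$ fixed. The probability tends to $0$ if $\xi<1/\lambda_*$ and to $\exp(-\kappa b^2\xi^2)$ if $\xi>1/\lambda_*$. For $k\ge4$, the threshold $1/\lambda_*$ is smallest at $p=1/2$, where it equals $2^k$.
\end{enumerate}
\end{corollary}

\begin{proof}
Each face has $n$ translates, and $e^{-t\mu(\sigma)}=n^{-\xi\lambda(\sigma)+o(1)}$. The limits follow from Theorem~\ref{law}. For $k\ge4$, there are faces of sizes $2$ and $k-2$ that lie in just one codeword. Taking the geometric mean of their values gives $\lambda_*\le(p(1-p))^{k/2}\le2^{-k}$. At $p=1/2$ we have $\lambda_*=2^{-k}$.
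\end{proof}

Without false spikes, the best failure rate is $1/k$ \cite[Corollary~4.3]{BC}. For $k\ge4$, false spikes at a rate of order $1/(n\log n)$ move it to $1/2$.

Near these thresholds, $C(t)$ may lack many intersections of maximal codewords, so Lemma~\ref{CGIK} does not suffice. Let $D\supseteq C$ be a code. A word of $D$ is \textit{stray} if it is not a face, and a \textit{hole} is a nonempty face that is not in $D$. Take the union of all codewords of $C$ that contain a hole. Its maximal intervals are the \textit{patches}.

\begin{proposition}\label{glue}
Let $n\ge4k$. Suppose that $D\supseteq C$ contains every joint, that every patch has at most $n/2$ neurons, and that the maximal stray words of $D$ satisfy the following conditions.
\begin{enumerate}
\item[(i)] Any two of them meet in a face.
\item[(ii)] Each of them meets each patch in a face.
\item[(iii)] If one of them, $x$, contains a hole lying in the patch $V$, then $x\cap V\in D$, the word $x$ meets no other patch, and no other maximal stray word meets both $V$ and $x\setminus V$.
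\end{enumerate}
Then $D$ is convex.
\end{proposition}

We first deduce the theorem, and then construct the realization.

\begin{proof}[Proof of Theorem~\ref{law}]
Put $\beta=tq$ and $\Lambda_0=\Lambda-\kappa\beta^2$. Let $\rho$ be the maximum of $e^{-t\mu(\sigma)}$ over joints and minor faces. The translates of a maximizing face show that
\begin{equation}\label{rho}
\beta n\rho=O(\Lambda_0).
\end{equation}
Passing to subsequences, we may assume that $\Lambda_0$ is bounded or tends to infinity. If it is bounded, then $t\mu(\sigma)\ge\log n-O(1)$ for joints $\sigma$, so $\rho\le n^{-\alpha}$ for some $\alpha=\alpha(k,p)>0$. In either case, fix an integer $\ell>2k/\alpha$ and put $L=\ell+10k$.

Call a trial stray if its word is stray. Given the stray trials, each joint or minor face $\sigma$ is a hole independently, with probability $e^{-t\mu(\sigma)}$.

\emph{Step 1: three obstructions.} A word is \textit{simple} if it has the form $P\cup\{z\}$, where $P$ is a nonempty face at distance at least $2k$ from $z$. If this word is received, its two parts $P$ and $\{z\}$ are \textit{exposed}. Its probability is $(1+o(1))\lambda(P)q/n$ if $|P|\ge2$, and twice this if $|P|=1$. The sum of $\lambda(P)/n$ over all nonempty faces is $1-(1-p)^k$. Hence a face $\sigma$ is exposed with probability $1-e^{-(1+o(1))\beta\nu(\sigma)}$. The obstructions are the following.
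\begin{enumerate}
\item[(O1)] Some joint is a hole.
\item[(O2)] Some exposed minor face is a hole.
\item[(O3)] Two incomparable received words meet in a non-face.
\end{enumerate}

Let $S$ be the sum of $e^{-t\mu(\sigma)}$ over joints and exposed minor faces. Then $\E S=(1+o(1))\Lambda_0$. There are $O(n^2)$ simple words. Each is received independently with probability $O(\beta/n)$, and each changes $S$ by at most $2\rho$. The Efron--Stein inequality and \eqref{rho} give
\begin{equation}\label{var}
\Var S=O(\beta n\rho^2)=O(\rho\Lambda_0).
\end{equation}

\emph{Step 2: tangles.} The \textit{sites} of a trial are the first neuron of the sent interval and the false spikes. The first site \textit{contributes} the neurons of the sent word that fired, and a false spike contributes itself. Each site thus contributes a face within distance $k$ of it. For fixed $j$, any $j$ given neurons are all sites of a trial with probability
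\begin{equation}\label{sites}
O(q^{j-1}/n).
\end{equation}

A stray trial is \textit{tangled} if two of its sites are within distance $L$, or if two of its sites are respectively within distance $L$ of two distinct sites of another stray trial. By \eqref{sites}, the expected number of such configurations is $O(\beta+\beta^2)$. Specifying one more site multiplies this bound by $O(qn)$. So the total number $Y$ of sites of tangled trials has mean $O(1)$.

Let the hole $\sigma$ be a joint or be exposed, and suppose that no site of a tangled trial is within distance $L$ of it. We claim that there is a split at $\sigma$. Every stray trial containing $\sigma$ is untangled. Its neurons at distance less than $2k$ from $\sigma$ therefore come from one site, and form a face. Its other neurons come from other sites, so it shares none of them with another stray trial containing $\sigma$. If $\sigma$ is exposed by $x$, take $\{x\}$ as one class. If $\sigma=c\cap c'$ is a joint, take the words containing $c$ as one class. In both cases the remaining words containing $\sigma$ form the second class of a split.

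Given the stray trials, $C(t)$ is thus convex with probability at most $\exp(-S+O(Y))$. If $\Lambda_0\to\infty$, then $S\to\infty$ in probability by \eqref{var}, and the theorem follows. From now on, $\Lambda_0$ is bounded.

\emph{Step 3: collisions.} For large $n$, every non-face contains two neurons $v,w$ at distance at least $k$. In any trial, they come from different sites. By \eqref{sites}, the expected number of such pairs $\{v,w\}$ that lie in three trials is $O(1/n)$. So whp (O3), if it occurs, gives a split. The expected number of pairs that lie in two trials, one of which has a third site, is $O(qn)$. The expected number that lie in two trials and are within distance $4k$ is $O(1/n)$. So whp (O3) can occur only for two simple words.

Suppose that the simple words $P\cup\{z\}$ and $P'\cup\{z'\}$ are incomparable and meet in a non-face. Then $|P|,|P'|\ge2$, and there are two possibilities. Either $z=z'$ and the faces $P,P'$ intersect and are incomparable, or $z\in P'$ and $z'\in P$. The sum of $\lambda(P)$ over faces of size at least two through a given neuron is $kp(1-(1-p)^{k-1})$. The two possibilities thus give the two terms of $\kappa$, and the expected number of such pairs of received words is $\kappa\beta^2+o(1)$.

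Each simple word belongs to $O(1)$ such pairs. So the sum of the joint probabilities of overlapping pairs is $O(n^2(\beta/n)^3)=o(1)$. The inequalities of Harris and Janson \cite[Section~2.2]{JLR} now show that (O3) fails with probability $e^{-\kappa\beta^2}+o(1)$.

\emph{Step 4: there are no other obstructions.} The following statements hold whp.
\begin{enumerate}
\item[(a)] No site of a tangled trial is within distance $L$ of a hole.
\item[(b)] No stray trial has two sites that are each within distance $L$ of a hole.
\item[(c)] No stray trial with at least three sites has a site within distance $L$ of a hole.
\item[(d)] Every patch has at most $\ell$ neurons.
\end{enumerate}
Indeed, by \eqref{sites}, the first three fail with probabilities $O(\rho)$, $O(\beta\rho+\beta n\rho^2)$ and $O(\beta n\rho\cdot qn)$. These tend to zero by \eqref{rho}. If (d) fails, some interval of length $\ell+2k$ contains at least $\ell/(2k)$ holes. This has probability $O(n\rho^{\ell/(2k)})=o(1)$.

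By (a) and Steps 2 and 3, whp each of (O1)--(O3) prevents convexity. Suppose that none of them occurs and that (a)--(d) hold. We check the conditions of Proposition~\ref{glue}. Condition (i) holds because (O3) fails. By (b), at most one site of a stray trial contributes to the union of the patches. This gives (ii).

For (iii), let the stray word $x$ contain a hole lying in $V$, and let $P$ be the face contributed by that one site. A codeword of $C$ containing $P$ contains the hole, so $P\subseteq V$. Thus $x\cap V=P$, and $x$ meets no other patch. By (a) and (c), the trial has exactly two sites, more than $L$ apart. Both contribute a nonempty set, since $x$ is stray. So $x$ is simple and $P$ is exposed. As (O1) and (O2) fail, $P\in C(t)$. If another stray word met both $V$ and $x\setminus V$, its trial would have a site within $\ell+2k$ of one site of $x$, and a site within $2k$ of the other. These two sites would be distinct, so the trial of $x$ would be tangled, contrary to (a). Hence $C(t)$ is convex.

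Given the stray trials, (O1) and (O2) both fail with probability $\exp(-S+O(\rho S))$. By \eqref{var}, this differs from $e^{-\Lambda_0}$ by $o(1)$ in probability. The event (O3) depends only on the stray trials. The probability of convexity is therefore $e^{-\Lambda_0}e^{-\kappa\beta^2}+o(1)$.
\end{proof}

\subsection{Proof of Proposition~\ref{glue}}

We start from the simplex used in \cite{CGIK}, whose vertices represent maximal codewords. Near each patch we replace its regions by parallel slabs, which play the role of the sectors in \cite{BC}.

Let $\M$ consist of $C$ and the maximal stray words. Say that $x\in\M$ \textit{belongs to} a patch $V$ if it contains a hole lying in $V$. In that case $x\cap V\in D$ and $x$ meets no other patch. This is (iii) for stray words, and for $x\in C$ we have $x\subseteq V$. Put $x^+=x\cup V$ if $x$ belongs to $V$, and $x^+=x$ if $x$ belongs to no patch.

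\begin{lemma}\label{pairs}
Let $x,y\in\M$ be distinct. If both belong to $V$, then $x^+\cap y^+=V$. If they do not belong to a common patch, then $x^+\cap y^+$ is a face containing no hole.
\end{lemma}

\begin{proof}
The first statement follows from (iii). For the second, note that $x\cap y$ is a face by (i). If $x$ and $y$ belong to different patches, then $x^+\cap y^+=x\cap y$. This face meets no patch, so it contains no hole.

Otherwise we may assume that $y$ belongs to no patch. Then $y^+=y$ contains no hole, and we must show that $y\cap x^+$ is a face. This is clear if $y\in C$ or $x^+=x$. If $y$ is stray and $x^+=x\cup V$, then $y$ misses $V$ or $x\setminus V$. So $y\cap x^+$ lies in $y\cap x$ or in $y\cap V$, and both are faces.
\end{proof}

Identify each patch $V$ with an interval of integers. For every $x\in\M$, the set $x\cap V$ is a face by (ii). We can therefore choose an integer $s=s_V(x)$ with
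$$x\cap V\subseteq\{s,\dots,s+k-1\}\subseteq V.$$
Let $X=\{u\in\mathbb{R}^{\M}\mid u_x>0,\ \sum_xu_x=1\}$, which is open in its affine hull. Put $\phi_V(u)=\sum_xu_xs_V(x)$, $\eta=1/(2n)$ and $\eps=\eta/|\M|$. Define $U_i$ to be the set of $u\in X$ such that
\begin{enumerate}
\item[(1)] $u_x<\eps$ for every $x$ with $i\notin x^+$;
\item[(2)] $u_x<1-\eta$ for every $x$ with $i\notin x$;
\item[(3)] $i-k+\frac12<\phi_V(u)<i+\frac12$, if $i$ lies in a patch $V$.
\end{enumerate}
These sets are open and convex. The neurons of $V$ that satisfy (3) form the codeword $\{s,\dots,s+k-1\}$ if $|\phi_V(u)-s|<1/2$ for an integer $s$. If $\phi_V(u)$ is a half-integer, they form a joint. If $u_x\ge1-\eta$, then $|\phi_V(u)-s_V(x)|<1/2$ for every $V$, so every neuron of $x$ satisfies (3).

Let $w$ be the word at a point $u\in X$, and let $A=\{x\mid u_x\ge\eps\}$. This set is nonempty. If $A=\{x\}$, then $u_x>1-\eta$ and $w=x$. Every $x\in\M$ arises in this way. If two words of $A$ do not belong to a common patch, then $w$ is empty or lies in $D$, by (1) and Lemma~\ref{pairs}.

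In the remaining case, $|A|\ge2$ and all words of $A$ belong to one patch $V$. By Lemma~\ref{pairs}, the neurons that satisfy (1) are exactly those of $V$. If $u_x\ge1-\eta$ for some $x$, then $w=x\cap V\in D$. Otherwise (2) holds for every neuron, and $w$ is a codeword of $C$ or a joint.

Disregarding the empty word, we have realized a code $D'$ with $\M\subseteq D'\subseteq D$. Every maximal codeword of $D$ lies in $\M$, so $D$ is convex by Lemma~\ref{CGIK}. \qed

\subsection{The threshold for many bands}

With several bands, a joint is received only if the same failure occurs in every band. False spikes must then be exponentially rare.

\begin{theorem}\label{bands}
Fix $2\le k\le m$, and let $C=C_{k,m}(n)$ with $n=r(k+m)$ and $r\to\infty$. Put $\theta_*=(1-p)p^{k-1}$.
\begin{enumerate}
\item Suppose that $q\le\theta^r$ for a fixed $\theta<\theta_*$. For fixed $\xi>0$, the probability that $C(\xi\theta_*^{-r})$ is convex tends to $(1-e^{-2\xi/(k+m)})^{k+m}$.
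\item Suppose that $q\to0$ and $q\ge\theta^r$ for a fixed $\theta>\theta_*$. For every fixed $M$, whp $C(t)$ has a split for all $t\le e^{Mr}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Whp no false spike occurs by time $\xi\theta_*^{-r}$. The code is then convex exactly when all $k+m$ joints have been received. They arrive independently, each at rate $(2+o(1))\theta_*^r/(k+m)$.

2. We may assume that $q\le p$. Fix a joint $\omega=c\cap c'$, and let $R=c\setminus\omega$, so that $|R|=r$. For $0\le j\le r$, let $Z_j$ consist of $j$ neurons from one residue class outside $c\cup c'$.

Let $j\ge1$ and $(k-1)j\le w\le(k-1)r$. Form $\sigma$ by adding to $Z_j$ a set of $w$ neurons of $\omega$, with at least $j$ from each residue class of $\omega$. Every codeword misses at least $j$ neurons of $\sigma$. A trial therefore contains $\sigma$ with probability at most $g=q^jp^w$, with equality when $c$ is sent.

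Let $x$ and $y$ be the first two trials that send $c$ and contain $\sigma$. Except with probability $e^{-\Omega(r)}$, they arrive by time $r/g$ and are incomparable on $R$. Define $\alpha>0$ by $e^{-2\alpha}=1-p^2(1-p)$. Any other trial containing $\sigma$ contains $x\cap y\cap R$ with probability at most $e^{-2\alpha r}$. So, except with probability $e^{-\Omega(r)}$, there is a split throughout $[r/g,e^{\alpha r}/g]$. Taking all $w$ and $j$, whp there is a split throughout each interval
$$B_j=\big[\,rq^{-j}p^{-(k-1)j},\ e^{\alpha r}q^{-j}p^{-(k-1)r}\,\big],\qquad1\le j\le r.$$

Suppose that $q\ge p^{r/3}$. Then consecutive intervals among $B_1,\dots,B_{\lfloor r/2\rfloor}$ overlap, and the last one ends after $e^{Mr}$ because $q\to0$. Whp no trial contains $\omega$ before $B_1$ begins. Until then, $c$ and $c'$ give a split at $\omega$.

Suppose instead that $q<p^{r/3}$. Then only boundedly many $j$ are needed to reach $e^{Mr}$. Fix $j\ge0$, and put $\sigma=\omega\cup Z_j$ and $t_j=r^2q^{-j-1}$. Consider the trials up to time $t_j$ that contain $\sigma$. The expected number that send a word other than $c$ or $c'$ is at most $t_jq^r$. Among the others, the expected number with a false spike outside $Z_j$ is at most $r^2np^{(k-1)r}$, and the expected number equal to $\sigma$ is at most $r^2\theta_*^r/q$. All three bounds tend to zero.

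So whp, until time $t_j$, the word $\sigma$ is absent and every codeword containing it lies in $c\cup Z_j$ or in $c'\cup Z_j$. Both kinds are present from time $0$ if $j=0$, and whp from time $rq^{-j}p^{-(k-1)r}$ if $j\ge1$. From then until $t_j$ there is a split at $\sigma$. Since $B_{j+1}$ begins before $t_j$, these splits cover the time before $B_1$ and any gap between $B_j$ and $B_{j+1}$.
\end{proof}

\section{Discussion}

In large populations, the mechanism proposed in \cite{BC} tolerates few false spikes. For one band, the first window of convexity closes when $q$ reaches order $1/(n\log n)$. For $r$ bands, the critical rate is $((1-p)p^{k-1})^r$, up to subexponential factors. At any fixed noise level, the observed code is whp non-convex until every neuron fires at once, whether or not the underlying code is convex. A local obstruction in a large recording is therefore not, by itself, evidence against convex receptive fields.

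Our results are asymptotic, and they assume independent trials. We have determined the limit law only for the first window of a periodic code, and Theorem~\ref{windows} omits the values $4\gamma\in\mathbb{Z}$. In every regime that we analyzed, whp the code either has a split or is convex. It would be interesting to know whether a non-local obstruction can be the last one to disappear at the entrance to a later window.

\end{document}
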